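\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{rem*}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\EE}{\mathbb E}
\newcommand{\Xx}{\mathcal X}
\newcommand{\Yy}{\mathcal Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\osc}{\operatorname{osc}}

\title{Sample complexity of unbalanced entropic OT\\ on large domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The known finite-sample bound for the plan of unbalanced entropic optimal transport (OT) deteriorates exponentially with the size of the domain. It also assumes curvature along translations of the dual potentials. We ask how accurate the plan is on an arbitrarily large domain with $n$ samples per unit volume. The translation parameter then becomes a random field, and the answer depends on both the divergence and the dimension. For the marginal penalty $|t-1|^p$ with $1\le p<2$, the minimax rate is $n^{-p/(p+2)}$ in dimension one, $\sqrt{\log n/n}$ in dimension two, and $n^{-1/2}$ in higher dimensions. The empirical plan attains it. One smooth penalty, such as KL, restores the rate $n^{-1/2}$ in every dimension. No constant depends on the volume. For total variation in dimension one we also find the limit law at the scale $n^{-1/3}$. It is not Gaussian: it is the residual left by total variation denoising of Brownian motion.
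\end{abstract}

\section{Introduction}

The plan of unbalanced entropic OT is unchanged when its potentials $(f,g)$ are replaced by $(f+\lambda,g-\lambda)$. Only the marginal penalties determine $\lambda$. Andrade, Peyr\'e and Poon \cite{APP} separate this scalar from the other dual variables, control it by a curvature assumption, and deduce that the empirical plan converges at the parametric rate. Their constant is exponential in the diameter of the domain.

Spatial data, however, often cover a region much larger than the distance over which mass moves. One would like the accuracy of the plan in a window to depend on the density of the samples and not on the size of that region. The difficulty is that a large domain has many almost flat directions, since $\lambda$ can be any slowly varying function of position. We determine how much sampling noise these directions pass on to the plan. For the parametric rate, curvature turns out to be needed in dimensions one and two and superfluous from dimension three on.

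\subsection{Previous works}

\paragraph{Unbalanced OT and translations.}
Duality and scaling algorithms for the entropic problem are developed in \cite{CPSV,SFVTP}. Optimizing over the translation was proposed in \cite{SVP} to accelerate these algorithms. The closest work to ours is \cite{APP}, which turns that idea into a statistical bound for the plan. Minimax estimation for the unregularized problem is studied in \cite{PII}.

\paragraph{Statistical guarantees for balanced plans.}
On a fixed domain the entropic plan converges at the parametric rate \cite{RS}, with Gaussian fluctuations \cite{GLN}. Bounds for small regularization can be rescaled to a cube of side $L$ with $n$ samples per unit volume. For the distance cost, the general bound of \cite[Theorem~8]{Str} becomes $L^{1/2}n^{-1/4}$. For the cost $|x-y|^s$ with $s\le2$ and $d>2s$, Leung, Okada and Wong \cite{LOW} obtain a Hellinger rate for the plan density that becomes $n^{-1/4}$, with no dependence on $L$. These results allow arbitrary marginals. Our rates on the torus concern the unbalanced problem, with densities bounded above and below. To our knowledge, sharp volume-free rates for the unbalanced plan were not known.

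\paragraph{Random matching and random fields.}
The special role of dimensions one and two is classical in matching \cite{AKT,HPPS}. Discarding a fixed fraction of the mass improves the rate of the matching cost in those dimensions \cite{dBM}. We borrow from \cite{CLPS,AST} the idea of building competitors and test functions from a linearized elliptic equation. Our translation field resembles the random-field surfaces of \cite{DHP}, whose gradients delocalize for $d\le2$. Here the marginal penalties stop that growth at a length depending on $n$. Our limit law involves the denoising functional of \cite{ROF}, and we use its taut string description \cite{MvdG}.

\subsection{Contribution}

Section~\ref{sec:field} works on arbitrary compact metric spaces. Theorem~\ref{thm:green} bounds the error per unit mass through the Green function of a Markov chain attached to the population plan. It applies to all finite entropy functions and requires no curvature.

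Section~\ref{sec:rates} treats large tori. Let $p\in[1,2]$ be the smoothness of the smoother penalty, so that $p=1$ for total variation and $p=2$ for KL. Theorem~\ref{thm:upper} gives the rate
\begin{equation}\label{eq:rate}
\eps=\eps_{d,p}(n)=
\begin{cases}
n^{-p/(p+2)} & d=1,\ p<2,\\
\sqrt{\log n/n} & d=2,\ p<2,\\
n^{-1/2} & d\ge3\ \text{ or }\ p=2.
\end{cases}
\end{equation}
Theorem~\ref{thm:lower} shows that no estimator does better for power penalties with $p<2$. The empirical plan has an error of this order already for uniform marginals.

Section~\ref{sec:limit} refines the case $d=p=1$. Theorem~\ref{thm:limit} gives the exact scale and the non-Gaussian limit law of the net mass that the empirical plan carries across a point.

\section{Unbalanced entropic OT}

Let $\Xx,\Yy$ be compact metric spaces, $c$ a Lipschitz cost, and $\alpha,\beta$ finite measures with full support. We divide the cost and the penalties by the regularization parameter, so that it equals $1$, and put $k=e^{-c}$.

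\paragraph{Divergences.}
For $\nu\ll\alpha$ let $D_\varphi(\nu|\alpha)=\int\varphi(d\nu/d\alpha)\,d\alpha$. The divergence $\KL$ corresponds to $\phi(t)=t\log t-t+1$. We will use
\begin{equation}\label{eq:phi}
(\sqrt t-1)^2\le\phi(t)\le(t-1)^2 .
\end{equation}

\begin{assumption}[Order of the penalties]\label{ass:phi}
The functions $\varphi_1,\varphi_2:[0,\infty)\to[0,\infty)$ are convex, continuous, and vanish at $1$. An exponent $p\in[1,2]$ is fixed. If $p>1$, then $\varphi_1$ has a locally $(p-1)$-H\"older derivative on $(0,\infty)$.
\end{assumption}

The value $p=1$ imposes no smoothness. The value $p=2$ is the primal counterpart of the curvature condition in \cite[Assumption~3(ii)]{APP}.

\paragraph{Primal problem.}
The plan $\pi^\star=\pi^{\alpha,\beta}$ is the unique minimizer, over $\pi\ll\alpha\otimes\beta$, of
\begin{equation}\label{eq:primal}
\KL(\pi\,|\,k\,\alpha\otimes\beta)+D_{\varphi_1}(\pi_1|\alpha)+D_{\varphi_2}(\pi_2|\beta).
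\end{equation}
Up to a constant, the first term is $\langle c,\pi\rangle+\KL(\pi|\alpha\otimes\beta)$.

\paragraph{Dual problem.}
We use the standard optimality conditions; see \cite[Sec.~3]{SFVTP} and \cite[Secs.~2--3]{APP}. There are continuous $f,g$ such that $\pi^\star=q\,\alpha\otimes\beta$ with $q=ke^{f\oplus g}$, and
\begin{equation}\label{eq:kkt}
-f(x)\in\partial\varphi_1(s(x)),\qquad -g(y)\in\partial\varphi_2(s(y)),
\end{equation}
where $s(x)=\int q(x,\cdot)\,d\beta$ and $s(y)=\int q(\cdot,y)\,d\alpha$. Any such pair may be used below.

\paragraph{Sampling.}
We observe independent Poisson processes with intensities $n\alpha$ and $n\beta$. Giving each point the mass $1/n$ defines $\alpha^n$ and $\beta^n$. The empirical plan is $\pi^n=\pi^{\alpha^n,\beta^n}$, which is zero if a sample is empty.

\begin{assumption}[Bounded local mass]\label{ass:mass}
For some $\theta\in(0,1/2]$, we have $k\le1/\theta$, and all the integrals $\int k(x,\cdot)\,d\beta$ and $\int k(\cdot,y)\,d\alpha$ lie in $[\theta,1/\theta]$.
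\end{assumption}

The total mass $V=\alpha(\Xx)+\beta(\Yy)$ is unrestricted. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\theta,p,\varphi_1,\varphi_2$ and, on the torus, on the dimension.

\section{Translation field formulation}\label{sec:field}

We first bound the population potentials independently of $V$. We then correct the sampling error by a linear equation, leaving its slowest modes to the marginal penalty.

\subsection{Uniform bounds on the potentials}

\begin{lemma}\label{lem:pot}
Under Assumptions~\ref{ass:phi} and~\ref{ass:mass}, $\|f\|_\infty+\|g\|_\infty\lesssim1$. Hence $q\asymp k$ and $s\asymp1$.
\end{lemma}

\begin{proof}
Let $x$ maximize $f$, let $y$ minimize $g$, and put $S=f(x)+g(y)$. Then $s(x)\ge\theta e^S$ and $s(y)\le e^S/\theta$. If $f(x)>0$, then \eqref{eq:kkt} forces $s(x)\le1$, so $e^S\le1/\theta$.

If $g(y)<0$, we therefore have $e^S\le1/\theta$ whatever the sign of $f(x)$. Thus $s(y)\le\theta^{-2}$, and $-g(y)$ is at most the right derivative of $\varphi_2$ at $\theta^{-2}$. This proves $\min g\ge-C$. The bound on $S$ when $f(x)>0$ then gives $\max f\le C$. Exchange the two spaces to conclude.
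\end{proof}

\subsection{A Green function bound}

Let $\mu=\alpha+\beta$ and $\mu^n=\alpha^n+\beta^n$ on the disjoint union $\Xx\sqcup\Yy$. Extend $q$ symmetrically, and by zero on $\Xx^2\cup\Yy^2$. Write $q_z=q(\cdot,z)$. On $L^2(\mu)$ define
\[
Av(x)=\int q(x,y)\big(v(x)+v(y)\big)\,d\mu(y),
\qquad
\langle v,Av\rangle=\int\big(v(x)+v(y)\big)^2d\pi^\star .
\]
The translations $(\lambda,-\lambda)$ form the kernel of $A$. After a change of sign on $\Yy$, the operator $-A$ generates the Markov chain with jump rates $q(x,y)\,d\mu(y)$. We measure its recurrence by
\[
G(\kappa)=1+\sup_z\,\langle q_z,(A+\kappa)^{-1}q_z\rangle .
\]

Put $\bar\pi=q\,\alpha^n\otimes\beta^n$. For $x\in\Xx$ let
\[
\Psi(x,t)=\varphi_1(t)-\varphi_1(s(x))+f(x)(t-s(x)),
\]
and define $\Psi$ on $\Yy$ with $\varphi_2$ and $g$. By \eqref{eq:kkt}, $\Psi\ge0$. If the marginals of $\pi$ have density $t$ with respect to $\mu^n$, set
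\[
F(\pi)=\KL(\pi|\bar\pi)+\int\Psi(x,t(x))\,d\mu^n(x).
\]
This differs from the empirical version of \eqref{eq:primal} by a term independent of $\pi$. So $\pi^n$ minimizes $F$.

\begin{thm}[Error per unit mass]\label{thm:green}
Under Assumptions~\ref{ass:phi} and~\ref{ass:mass}, for all $n\ge1$ and $\kappa\in(0,1]$,
\[
\EE\,\KL(\pi^n|\bar\pi)\le\EE F(\pi^n)\lesssim V\Big[\frac{G(\kappa)}n+\Big(\frac{\kappa\,G(\kappa)}n\Big)^{p/2}\Big].
\]
\end{thm}

\begin{proof}
Write $G=G(\kappa)$ and $\delta=G/n$. Since $\EE F(0)\lesssim V$, we may assume $\delta\le1$.

\medskip\noindent\textbf{Step 1: A linear corrector.}
Let $A_\kappa=A+\kappa\one_\Xx$. The inequality $\int v^2s\,d\beta\le2\langle v,Av\rangle+2\int v^2s\,d\alpha$ shows that $A_\kappa\gtrsim A+\kappa$ as quadratic forms. Put $w_z=-A_\kappa^{-1}q_z$, in the continuous version given by
\[
(s(x)+\kappa\one_\Xx(x))\,w_z(x)=-q(x,z)-\langle q_x,w_z\rangle .
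\]
The Cauchy--Schwarz inequality for $A_\kappa^{-1}$ yields
\begin{equation}\label{eq:w}
\langle w_z,A_\kappa w_z\rangle\lesssim G,\qquad \sup_{x,z}|w_z(x)|\lesssim G .
\end{equation}
With $\zeta=\mu^n-\mu$, define
\begin{gather*}
r=\int q_z\,d\zeta(z),\qquad v=\int w_z\,d\zeta(z),\\
\tau(x,y)=v(x)+v(y),\qquad e(x)=\int q(x,y)\tau(x,y)\,d\zeta(y).
\end{gather*}
The signed measure $(1+\tau)\bar\pi$ has marginal density $s+r+Av+e=s-\kappa\one_\Xx v+e$.

\medskip\noindent\textbf{Step 2: An admissible plan.}
Let $\Xi(x,y)=\tau(x,y)^2+r(x)^2+r(y)^2$ and $\pi=(1+\tau)\one_{\{\Xi\le1\}}\bar\pi$. By \eqref{eq:phi}, $\KL(\pi|\bar\pi)\le\int\Xi\,d\bar\pi$. The marginal density $t$ of $\pi$ vanishes where $|r|>1$ and is at most $2(s+r)$ elsewhere, so $0\le t\le C$. Since $|1+\tau|\le2\Xi$ when $\Xi>1$,
\[
|t-s|\le\kappa\one_\Xx|v|+|e|+2\int q(\cdot,y)\,\Xi(\cdot,y)\,d\mu^n(y).
\]
For $t\in[0,C]$, convexity and Lemma~\ref{lem:pot} give $\Psi\lesssim|t-s|$ on both spaces. Assumption~\ref{ass:phi} gives $\Psi\lesssim|t-s|^p$ on $\Xx$. For nonnegative numbers, $u\le\min(C,a+b)$ implies $u^p\lesssim a^p+b$. Therefore
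\begin{equation}\label{eq:det}
\min F\lesssim\int\Xi\,d\bar\pi+\int|\kappa v|^p\,d\alpha^n+\int|e|\,d\mu^n .
\end{equation}
This bound is deterministic. It holds for any finite measure in place of $\mu^n$.

\medskip\noindent\textbf{Step 3: Expectations.}
By Lemma~\ref{lem:poisson}(i) and \eqref{eq:w}, $\EE r(x)^2\lesssim1/n$ and
\begin{equation}\label{eq:energy}
\EE\Big[\int\tau^2d\pi^\star+\kappa\int v^2d\alpha\Big]\le\frac1n\int\langle w_z,A_\kappa w_z\rangle\,d\mu(z)\lesssim V\delta .
\end{equation}
By Lemma~\ref{lem:poisson}(ii), integrating against $\mu^n$ amounts, in expectation, to integrating against $\mu$ after adding an atom of mass $1/n$ at the point of integration. Such an atom changes $r$ and $v$ by $O(\delta)$, uniformly. Thus $\EE\int\Xi\,d\bar\pi\lesssim V\delta$ and $\EE\int(\kappa v)^2d\alpha^n\lesssim V\kappa\delta$. By H\"older's inequality, the second term of \eqref{eq:det} has expectation $\lesssim V(\kappa\delta)^{p/2}$.

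Finally, $e(x)=\iint\Phi_x\,d\zeta\,d\zeta$ with $\Phi_x(y,z)=q(x,y)(w_z(x)+w_z(y))$. From \eqref{eq:w},
\[
|\Phi_x(y,z)|\lesssim G\,q(x,y),\qquad \int\|\Phi_x\|^2_{L^2(\mu\otimes\mu)}\,d\mu(x)\lesssim VG .
\]
Lemma~\ref{lem:poisson}(iii) gives $\int\EE|e|\,d\mu\lesssim V\delta$. Since $q(x,x)=0$, an added atom at $x$ changes $e(x)$ by $n^{-1}\int\Phi_x(y,x)\,d\zeta(y)$, whose mean absolute value is $O(\delta)$. Hence $\EE\int|e|\,d\mu^n\lesssim V\delta$.
\end{proof}

\begin{rem*}
We always have $G(1)\lesssim1$, so $p=2$ gives $\EE F(\pi^n)\lesssim V/n$ in any geometry. The same conclusion holds for every $p$ whenever $G(1/n)\lesssim1$, which is a quantitative form of transience.
\end{rem*}

\section{Sample complexity}\label{sec:rates}

From now on $\Xx=\Yy=(\mathbb R/L\mathbb Z)^d$, where $L\ge2$ is an integer, and $|x-y|$ is the distance on this torus.

\begin{assumption}[Short-range transport]\label{ass:torus}
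The measures $\alpha,\beta$ belong to the class $\mathcal P$ of measures with densities in $[\theta,1/\theta]$, and
\[
\theta\,\one_{\{|x-y|\le\theta\}}\le k(x,y)\le\theta^{-1}e^{-\theta|x-y|}.
\]
\end{assumption}

This implies Assumption~\ref{ass:mass} with another constant. It covers the distance cost and the quadratic cost at any fixed regularization. Let $Q_i$, $i\in(\mathbb Z/L\mathbb Z)^d$, be the unit cubes. We measure errors in total variation at unit resolution and per unit volume:
\[
\|\nu\|_\loc=L^{-d}\sum_{i,j}|\nu(Q_i\times Q_j)| .
\]
Errors in different windows cannot cancel in this loss.

\subsection{Plan-level upper bound}

Let $\gamma(\ell)$ equal $\ell$ if $d=1$, $\log(2\ell)$ if $d=2$, and $1$ if $d\ge3$.

\begin{thm}[Volume-free sample complexity]\label{thm:upper}
Suppose Assumptions~\ref{ass:phi} and~\ref{ass:torus} hold, $n\ge2$ and $L\ge\sqrt n$. With $\eps$ as in \eqref{eq:rate}, we have $\EE F(\pi^n)\lesssim L^d\eps^2$. Moreover, for every bounded measurable $h$,
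\[
\EE\,\|h\cdot(\pi^n-\pi^\star)\|_\loc\lesssim\|h\|_\infty\,\eps .
\]
For $p=2$ the condition $L\ge\sqrt n$ is not needed.
\end{thm}

\begin{proof}
\textbf{Step 1: The Green function.}
Write $\hat v(\omega)=\int v(x)e^{-i\omega\cdot x}dx$ for $\omega\in(2\pi/L)\mathbb Z^d$. The uniform density $b$ on the ball of radius $\theta$ satisfies $1-|\hat b(\omega)|\gtrsim|\omega|^2\wedge1$. For $v=(v_1,v_2)$, Lemma~\ref{lem:pot} therefore gives
\[
\langle v,Av\rangle\gtrsim\iint b(x-y)\big(v_1(x)+v_2(y)\big)^2dx\,dy
\gtrsim L^{-d}\sum_\omega(|\omega|^2\wedge1)\big(|\hat v_1|^2+|\hat v_2|^2\big).
\]
The Lebesgue density of $q_z\mu$ has bounded $L^1$ and $L^2$ norms. We use the first bound for $|\omega|\le1$ and the second for $|\omega|>1$ in the formula
\[
\langle q_z,(A+\kappa)^{-1}q_z\rangle=\sup_v\frac{\langle q_z,v\rangle^2}{\langle v,(A+\kappa)v\rangle}.
\]
For $1\le\ell\le L$ this gives
\[
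G(\ell^{-2})\lesssim1+L^{-d}\sum_{|\omega|\le1}\frac1{|\omega|^2+\ell^{-2}}\lesssim\gamma(\ell).
\]

\medskip\noindent\textbf{Step 2: The choice of length.}
By Theorem~\ref{thm:green},
\[
L^{-d}\,\EE F(\pi^n)\lesssim\frac{\gamma(\ell)}n+\Big(\frac{\gamma(\ell)}{n\ell^2}\Big)^{p/2}.
\]
Take $\ell=1$ if $p=2$. For $p<2$, take $\ell=n^{(2-p)/(2+p)}$ if $d=1$, and $\ell=\sqrt n$ if $d\ge2$. In each case the right side is $O(\eps^2)$.

\medskip\noindent\textbf{Step 3: Test functions.}
By \eqref{eq:phi}, $|t-1|\le2\sqrt{\phi(t)}+\phi(t)$. Hence $\pi^n-\bar\pi$ has expected total variation $O(L^d\eps)$. The variable $\int_{Q_i\times Q_j}h\,d(\bar\pi-\pi^\star)$ is centered. By Lemma~\ref{lem:poisson}(iv), its standard deviation is $\lesssim\|h\|_\infty e^{-\theta|i-j|}n^{-1/2}$. Sum over $i$ and $j$.
\end{proof}

\subsection{Matching lower bounds}

\begin{assumption}[Homogeneous model without curvature]\label{ass:hom}
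We have $k(x,y)=k(x-y)$ for an even probability density $k$. Moreover $p<2$, and $\varphi_i(t)\ge\theta|t-1|^p$ on $[0,2]$ for $i=1,2$.
\end{assumption}

The normalization of $k$ fixes an additive constant in the cost. For Lebesgue marginals the plan is then $\pi^0=k(x-y)\,dx\,dy$, and we take $f=g=0$, so that $\Psi=\varphi_i$. The basic example is $\varphi_1=\varphi_2=\rho|t-1|^p$ with $\rho>0$.

\begin{thm}[Optimality]\label{thm:lower}
Suppose Assumptions~\ref{ass:phi}, \ref{ass:torus} and~\ref{ass:hom} hold, $n\ge C$ and $L\ge\sqrt n$. For Lebesgue marginals, $\EE\|\pi^n-\pi^0\|_\loc\asymp\eps$. Moreover,
\[
\inf_{\hat\pi}\ \sup_{\alpha,\beta\in\mathcal P}\ \EE\,\|\hat\pi-\pi^{\alpha,\beta}\|_\loc\asymp\eps ,
\]
where the infimum is over all estimators based on the two samples.
\end{thm}

The bound on $F$ limits how much mass can be created or destroyed. The next lemma shows that the remaining noise forces a large flow.

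\begin{lemma}\label{lem:flow}
Let $p<2$ and $L\ge\sqrt n$. Let $Z_i$, $i\in(\mathbb Z/L\mathbb Z)^d$, be i.i.d.\ and centered, with $\EE Z_i^2\asymp n^{-1}$ and $\EE Z_i^4\lesssim n^{-2}$. Suppose that random variables $m_i$, $\Delta_{ij}$ and $W_{ij}\ge0$ satisfy
\begin{gather}
Z_i=m_i+\sum_j(\Delta_{ij}-\Delta_{ji}),\qquad |\Delta_{ij}|\le e^{-\theta|i-j|/2}\,W_{ij}+W_{ij}^2,\label{eq:flow1}\\
\EE\sum_i|m_i|\lesssim L^d\eps^{2/p},\qquad \EE\sum_{i,j}W_{ij}^2\lesssim L^d\eps^2 .\label{eq:flow2}
\end{gather}
Then $\mathcal R:=L^{-d}\,\EE\sum_{i,j}|\Delta_{ij}|\gtrsim\eps$ for $n\ge C$.
\end{lemma}

\begin{proof}
The moment assumptions give $\EE|Z_i|\gtrsim n^{-1/2}$. If $d\ge3$, then $\eps^{2/p}=o(n^{-1/2})$, and the claim follows from \eqref{eq:flow1}. Assume now that $d\le2$.

\medskip\noindent\textbf{Step 1: A random test function.}
For $1\le\ell\le L$ let $\Gamma=(\ell^{-2}+\mathcal L)^{-1}$, where $\mathcal L\ge0$ is the nearest-neighbor graph Laplacian. Put $\chi=\Gamma Z$, $S^2=\EE\chi_0^2$ and $a^2=\gamma(\ell)/n$. The eigenvalues of $\mathcal L$ are comparable to $|\omega|^2$ for frequencies $\omega\in[-\pi,\pi]^d$. Summing over frequencies gives
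\[
\Gamma_{00}\asymp\gamma(\ell),\qquad S^2\lesssim\ell^{4-d}/n,\qquad \EE(\chi_i-\chi_j)^2\lesssim a^2\ \text{ for neighbors }i,j.
\]
Linear forms in $Z$ have comparable $L^2$ and $L^4$ norms. Hence $\EE(\chi_i-\chi_j)^4\lesssim|i-j|^4a^4$ for all $i,j$.

Let $[\,\cdot\,]$ be the projection onto $[-TS,TS]$. Write $\chi_i=\Gamma_{00}Z_i+Y_i$, where $Y_i$ is independent of $Z_i$ and $\EE Y_i^2\le S^2$. The product $Z_i([\chi_i]-[Y_i])$ is nonnegative. It equals $\Gamma_{00}Z_i^2$ outside an event of probability at most $2/T^2$. For a large constant $T$, therefore,
\[
\EE\, Z_i[\chi_i]\ge\Gamma_{00}\Big(\EE Z_i^2-T^{-1}\sqrt{2\EE Z_i^4}\Big)\gtrsim a^2 .
\]

\medskip\noindent\textbf{Step 2: Summation by parts.}
By \eqref{eq:flow1},
\[
\sum_iZ_i[\chi_i]=\sum_im_i[\chi_i]+\sum_{i,j}\Delta_{ij}\big([\chi_i]-[\chi_j]\big).
\]
Fix $K>0$. Distinguishing whether $|\chi_i-\chi_j|\le Ka$ or not, we bound a term of the last sum by
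\[
Ka|\Delta_{ij}|+e^{-\theta|i-j|/2}\,W_{ij}\frac{(\chi_i-\chi_j)^2}{Ka}+2TS\,W_{ij}^2 .
\]
Take expectations, and use Cauchy--Schwarz, \eqref{eq:flow2} and $\eps^2\le\eps^{2/p}$. With a constant independent of $\ell$ and $K$, we get
\begin{equation}\label{eq:test}
a^2\lesssim S\eps^{2/p}+Ka\,\mathcal R+a\eps/K .
\end{equation}

\medskip\noindent\textbf{Step 3: The choice of length.}
If $d=1$, take $\ell=\iota\,n^{(2-p)/(2+p)}$ for a small constant $\iota$. Then $a^2=\iota\eps^2$ and $S\eps^{2/p}\lesssim\iota^{3/2}\eps^2$. If $d=2$, take $\ell=n^{(2-p)/(4p)}$. Then $a\asymp\eps$ and $S\eps^{2/p}=o(1/n)$. In both cases the first term on the right of \eqref{eq:test} can be absorbed. A large constant $K$ absorbs the third, which leaves $\mathcal R\gtrsim\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bounds are in Theorem~\ref{thm:upper}. Write $\pi_{ij}=\pi(Q_i\times Q_j)$.

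\medskip\noindent\textbf{Step 1: The empirical plan.}
Take
\begin{gather*}
Z_i=(\alpha^n-\beta^n)(Q_i),\qquad m_i=(\alpha^n-\pi^n_1)(Q_i)-(\beta^n-\pi_2^n)(Q_i),\\
\Delta_{ij}=\pi^n_{ij}-\pi^0_{ij},\qquad W_{ij}=C\Big|\sqrt{\pi^n_{ij}}-\sqrt{\pi^0_{ij}}\Big| .
\end{gather*}
Then \eqref{eq:flow1} holds, because $\pi^0$ has equal marginals and $\pi^0_{ij}\lesssim e^{-\theta|i-j|}$. Jensen's inequality and \eqref{eq:phi} give the first of the following bounds, and Lemma~\ref{lem:poisson}(iv) gives the second:
\[
\sum_{i,j}\Big(\sqrt{\pi^n_{ij}}-\sqrt{\bar\pi_{ij}}\Big)^2\le F(\pi^n),\qquad
\EE\Big(\sqrt{\bar\pi_{ij}}-\sqrt{\pi^0_{ij}}\Big)^2\le\frac{\operatorname{Var}\bar\pi_{ij}}{\pi^0_{ij}}\lesssim\frac{e^{-\theta|i-j|}}n .
\]
This proves the bound on $W$ in \eqref{eq:flow2}.

For $0<b\le1$, Assumption~\ref{ass:hom} and convexity give $|t-1|\le b+\theta^{-1}b^{1-p}\varphi_i(t)$ for all $t\ge0$. With $b=\eps^{2/p}$ we obtain
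\[
\EE\sum_i|m_i|\lesssim bL^d+b^{1-p}\,\EE F(\pi^n)\lesssim L^d\eps^{2/p}.
\]
Lemma~\ref{lem:flow} now yields $\EE\|\pi^n-\pi^0\|_\loc\gtrsim\eps$.

\medskip\noindent\textbf{Step 2: A prior.}
Let $\xi_i$ be independent uniform signs. Let $\alpha_\xi$ have density $1+\xi_i/\sqrt n$ on $Q_i$, let $\beta$ be Lebesgue measure, and put $\pi_\xi=\pi^{\alpha_\xi,\beta}$.

Keep the Lebesgue marginals as the reference $\mu$, and apply \eqref{eq:det} with $\alpha_\xi+\beta$ in place of $\mu^n$. Now $|\zeta|\le n^{-1/2}\mu$ and $\EE(\int h\,d\zeta)^2\le n^{-1}\int h^2d\mu$. So \eqref{eq:energy} and the bound on $r$ still hold, while $\alpha_\xi+\beta\le2\mu$ and $|e|\le n^{-1/2}\int q|\tau|\,d\mu$. The conclusion of Theorem~\ref{thm:green} follows, and with it $\EE F(\pi_\xi)\lesssim L^d\eps^2$. Here $\bar\pi_{ij}=(1+\xi_i/\sqrt n)\pi^0_{ij}$. As in Step~1, \eqref{eq:flow1} and \eqref{eq:flow2} therefore hold with $Z_i=\xi_i/\sqrt n$ and $\Delta_{ij}=(\pi_\xi-\pi^0)_{ij}$.

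\medskip\noindent\textbf{Step 3: Two posterior draws.}
Draw the samples from $(\alpha_\xi,\beta)$. Then draw $\xi'$ from the posterior law of $\xi$, conditionally independently of $\xi$. The pairs $(\xi_i,\xi_i')$ are i.i.d. If $P_\pm$ are the Poisson laws with means $n\pm\sqrt n$, then
\[
\mathbb P(\xi_i\ne\xi_i')=\sum_l\frac{P_+(l)P_-(l)}{P_+(l)+P_-(l)}\ge\frac12\Big(\sum_l\sqrt{P_+(l)P_-(l)}\Big)^2\ge\frac{e^{-2}}2 .
\]
Thus $Z_i=(\xi_i-\xi'_i)/\sqrt n$ has the moments required in Lemma~\ref{lem:flow}. Subtract the identities of Step~2 for $\xi$ and $\xi'$, and add the two arrays $W$. The lemma gives $\EE\|\pi_\xi-\pi_{\xi'}\|_\loc\gtrsim\eps$. For any estimator, $(\hat\pi,\xi)$ and $(\hat\pi,\xi')$ have the same law. Hence $2\,\EE\|\hat\pi-\pi_\xi\|_\loc\gtrsim\eps$.
\end{proof}

\section{Limit law in dimension one}\label{sec:limit}

Let $d=1$, let the marginals be Lebesgue measure, and take $\varphi_1=\varphi_2=\rho|t-1|$ with $\rho>0$ fixed. Set $h_t(x,y)=1$ or $-1$ if the short arc from $x$ to $y$ crosses $t$ in the positive or negative direction, and $h_t(x,y)=0$ otherwise. The net flux through $t$ is
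\[
J(t)=\langle h_t,\pi^n\rangle=\langle h_t,\pi^n-\pi^0\rangle .
\]
For a standard Brownian motion $B$ and $R\ge1$, let $M_R$ minimize $\frac12\int_0^R(B-M)^2+\TV(M)$. Let $\nu_R$ be the law of $B-M_R$ at an independent uniform point of $[0,R]$.

\begin{thm}[Cube-root limit]\label{thm:limit}
The laws $\nu_R$ converge weakly to a law $\nu$ as $R\to\infty$. Let $n\to\infty$ with $L\ge\sqrt n$, under Assumptions~\ref{ass:torus} and~\ref{ass:hom} with $\theta$ fixed. With $\sigma^2=\int_{-L/2}^{L/2}z^2k(z)\,dz$,
\[
\Big(\frac n{2\rho\sigma^2}\Big)^{1/3}J(0)\ \Longrightarrow\ \nu .
\]
The law $\nu$ is symmetric, is not a point mass, and satisfies $\nu(|x|>y)\le Ce^{-y^3/C}$. In particular it is not Gaussian.
\end{thm}

\begin{proof}
Put $a=(2\rho\sigma^2/n)^{1/3}$ and $\ell=\rho\sigma^2/a$, so that $a^2=2\ell/n$. Note that $\sigma\asymp1$ and $n^{-1/2}=o(a)$. Fix $R\ge1$; constants will not depend on it. Call a random variable \emph{negligible} if its mean absolute value is $o(La^2)$. Write $\Theta_-=\alpha^n-\beta^n$ and $\Theta_+=\alpha^n+\beta^n-2\,dx$.

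\medskip\noindent\textbf{Step 1: The translation field.}
Cut the circle into blocks of length $R\ell$, except for one block of length in $[R\ell,2R\ell)$. On each block $I$, let $Z$ be a primitive of $\Theta_-$, let $M$ minimize
\begin{equation}\label{eq:rof}
\frac1{2\sigma^2}\int_I(Z-M)^2+\rho\,\TV(M),
\end{equation}
and put $j=Z-M$. Averaging $M$ over the steps of $Z$ does not increase \eqref{eq:rof}, so $M$ is a step function. The optimality conditions of this finite-dimensional problem give a continuous $\lambda$, vanishing at both ends of $I$, such that
\[
\lambda'=-j/\sigma^2,\qquad |\lambda|\le\rho,\qquad \lambda\,dM=\rho\,|dM| .
\]
On the whole circle define $m=\Theta_--dj$. This measure equals $dM$ inside the blocks and has atoms at their endpoints.

For $t\in I$, $0<w\le1$ and $I'=I\cap[t-w\ell,t+w\ell]$, we claim that
\begin{equation}\label{eq:osc}
|j(t)|\le\osc_{I'}Z+2a/w .
\end{equation}
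Suppose $M(t)>\sup_{I'}Z+2a/w$. On the component of $\{M\ge M(t)\}\cap I'$ containing $t$, we have $\lambda'>2\rho/(w\ell)$. This component cannot begin at an upward jump of $M$, where $\lambda=\rho$. It cannot end at a downward jump, where $\lambda=-\rho$. So it is all of $I'$, whose length is at least $w\ell$. This contradicts $|\lambda|\le\rho$. The other sign is symmetric, and \eqref{eq:osc} follows.

By \eqref{eq:osc} with $w=1$ and Doob's inequality, $\sup_Q|j|$ is $O(a)$ in every $L^r(\mathbb P)$, $r<\infty$, uniformly over unit intervals $Q$. So is $|m|(Q)$, by integrating $\lambda\,dM$ by parts. The endpoint atoms have expected total mass $\lesssim aL/(R\ell)\asymp La^2/R$. Also, compare $M$ in \eqref{eq:rof} with the function that freezes $Z$ on successive intervals of length between $\ell$ and $2\ell$. With $\|m\|$ the total variation of $m$, these two observations give
\begin{equation}\label{eq:m}
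\EE\Big[\rho\|m\|-\int\lambda\,dm\Big]\lesssim\frac{La^2}R,\qquad \EE\|m\|\lesssim La^2 .
\end{equation}

\medskip\noindent\textbf{Step 2: A lower bound on $F$.}
Let $\Lambda(x,y)=\lambda(x)-\lambda(y)=-\int h_t(x,y)\lambda'(t)\,dt$. Where $h_t\ne0$ we have $|x-y|=|x-t|+|y-t|$. Lemma~\ref{lem:poisson}(iv) then shows that $\langle h_t,\bar\pi\rangle$ and $\langle|h_t||x-y|^{r-1},\bar\pi\rangle$, for $r=2,3$, have variance $O(1/n)$. Their means are $0$ and $\int|z|^rk$. Moreover $|\Lambda|^r\le|x-y|^{r-1}\int|h_t||\lambda'|^rdt$. By Cauchy--Schwarz and Step~1, $\int\Lambda\,d\bar\pi$ and $\int|\Lambda|^3d\bar\pi$ are negligible, and
\begin{equation}\label{eq:quad}
\int\Lambda^2d\bar\pi\le\sigma^2\int\lambda'^2+\text{negligible}.
\end{equation}
Put $\pi^\lambda=e^\Lambda\bar\pi$. The two penalties in $F(\pi^n)$ are at least $\int\lambda\,d(\alpha^n-\pi_1^n)$ and $-\int\lambda\,d(\beta^n-\pi_2^n)$. Hence
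\[
F(\pi^n)\ge\KL(\pi^n|\pi^\lambda)+\int\lambda\,d\Theta_--\int(e^\Lambda-1)\,d\bar\pi .
\]
We have $|\Lambda|\le2\rho$ and $\int\lambda\,d\Theta_-=\int\lambda\,dm+\sigma^2\int\lambda'^2$. Expanding the exponential gives
\begin{equation}\label{eq:Flow}
F(\pi^n)\ge\KL(\pi^n|\pi^\lambda)+\int\lambda\,dm+\frac{\sigma^2}2\int\lambda'^2-\text{negligible}.
\end{equation}

\medskip\noindent\textbf{Step 3: A matching competitor.}
The function $H(t)=2\sigma^{-2}\int_0^{L/2}(z-|t|)_+k(z)\,dz$ is an even probability density. Both $H$ and $H'$ decay exponentially, and $\frac{\sigma^2}2H''=k-\delta_0$. Thus
\[
\lambda-k*\lambda=\tfrac12H*(\Theta_--m).
\]
Define $w_+$, and $w_-$ with mean zero, by
\[
w_++k*w_+=-\tfrac12k,\qquad w_--k*w_-=\tfrac12(k-H).
\]
We have $1+\hat k\gtrsim1$, $1-\hat k\gtrsim\omega^2\wedge1$ and $|\hat k-\hat H|\lesssim\omega^2$. So $w_\pm$ are bounded in $L^2$, and then in $L^\infty$ by their equations. Set
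\[
b_\pm=w_+*\Theta_+\pm w_-*\Theta_-,\qquad \tau(x,y)=\Lambda(x,y)+b_+(x)+b_-(y).
\]
The first marginal of $(1+\tau)\bar\pi$ has density
\[
1+\tfrac12k*(\Theta_+-\Theta_-)+(\lambda-k*\lambda)+b_++k*b_-+e=1-\tfrac12H*m+e,
\]
where $e(x)=\int k(x-y)\tau(x,y)\,(d\beta^n(y)-dy)$. The second has density $1+\frac12H*m+e$, with $e$ defined symmetrically on $\Yy$.

The integral $\int|e|\,d\mu^n$ is negligible. Indeed, the part due to $b_\pm$ has expectation $O(L/n)$, by Step~3 of the proof of Theorem~\ref{thm:green} with $G$ replaced by a constant. On $\Xx$, the part due to $\Lambda$ is at most $\int|\lambda'|N$, where
\[
N(t)=\int\Big|\int k(x-y)h_t(x,y)\,(d\beta^n(y)-dy)\Big|\,d\alpha^n(x).
\]
Conditioning on $\alpha^n$ and using Minkowski's inequality gives $\EE N(t)^2\lesssim1/n$. This part thus has expectation $O(Lan^{-1/2})$, and likewise on $\Yy$.

Next,
\[
\frac12\int|H*m|\,d(\alpha^n+\beta^n)\le\|m\|+\frac12\int|H*\Theta_+|\,d|m| .
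\]
Since $H,H'\in L^2$, the Sobolev inequality gives $\EE\sup_Q|H*\Theta_+|^2\lesssim1/n$. By the bound on $|m|(Q)$, the last integral is negligible.

Lemma~\ref{lem:poisson}(i)--(ii) gives $\EE\int|b_+\oplus b_-|^rd\bar\pi\lesssim Ln^{-r/2}$ for $r=2,3$. So \eqref{eq:quad} holds with $\tau$ in place of $\Lambda$, and $\int|\tau|^3d\bar\pi$ is negligible. Now use the competitor $(1+\tau)_+\bar\pi$. Taking the positive part adds mass at most $\int|\tau|^3d\bar\pi$, and $\phi((1+\tau)_+)\le\tau^2/2+C|\tau|^3$. Therefore
\[
F(\pi^n)\le\frac{\sigma^2}2\int\lambda'^2+\rho\|m\|+\text{negligible}.
\]
Together with \eqref{eq:m} and \eqref{eq:Flow}, this proves
\begin{equation}\label{eq:close}
\EE\,\KL(\pi^n|\pi^\lambda)\le\big(C/R+o(1)\big)La^2 .
\end{equation}

\medskip\noindent\textbf{Step 4: The flux.}
Both $\pi^n$ and $\pi^\lambda$ are at most $e^{2\rho}\bar\pi$; for $\pi^n$, apply \eqref{eq:kkt} to the samples. By \eqref{eq:phi}, \eqref{eq:close} and Cauchy--Schwarz,
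\[
\EE\int|\langle h_t,\pi^n-\pi^\lambda\rangle|\,dt\le\EE\int|x-y|\,d|\pi^n-\pi^\lambda|\le\big(CR^{-1/2}+o(1)\big)La .
\]
Write $e^\Lambda=1+\Lambda+O(\Lambda^2)$. By the moment bounds of Step~2, up to an error $o(La)$ in $L^1(\mathbb P\otimes dt)$, the flux $\langle h_t,\pi^\lambda\rangle$ equals
\[
\langle h_t\Lambda,\bar\pi\rangle=\sigma^{-2}\int j(u)\,\langle h_th_u,\bar\pi\rangle\,du .
\]
The last bracket has mean $\sigma^2H(t-u)$ and standard deviation $\lesssim n^{-1/2}e^{-\theta|t-u|/2}$. So we may replace this expression by $H*j$. Since $dj=\Theta_--m$,
\[
\EE\|H*j-j\|_{L^1}\le\int H(u)\Big(L\sqrt{2|u|/n}+|u|\,\EE\|m\|\Big)du=o(La).
\]
For an independent uniform point $U$ of the circle, we conclude that
\begin{equation}\label{eq:Jj}
\EE|J(U)-j(U)|\le\big(CR^{-1/2}+o(1)\big)\,a .
\end{equation}

\medskip\noindent\textbf{Step 5: The limit.}
Rescale a block by $\ell$ in space and by $a$ in height. By Donsker's theorem, $Z$ converges in law to $B$ in $L^2(0,R)$. Since $a\ell=\rho\sigma^2$, problem \eqref{eq:rof} becomes the problem defining $M_R$. Its solution is a proximal map, so it is $1$-Lipschitz in the data in $L^2$. The exceptional block occupies a vanishing fraction of the circle. Hence $j(U)/a\Rightarrow\nu_R$.

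By rotation invariance, $J(U)$ has the law of $J(0)$. By \eqref{eq:Jj}, the bounded Lipschitz distance between the law of $J(0)/a$ and $\nu_R$ has limit superior at most $CR^{-1/2}$. Thus $(\nu_R)$ is Cauchy, and $J(0)/a$ converges in law to its limit $\nu$.

Symmetry follows from $B\mapsto-B$. For $y\ge4$, taking $w=4/y$ in \eqref{eq:osc} and passing to the limit gives
\[
\nu(|x|>y)\le\mathbb P\big(\osc_{[0,8/y]}B\ge y/2\big)\le Ce^{-y^3/C}.
\]
Finally, for fixed $w>0$ and large $n$, the identity $\Theta_-=dj+m$ and \eqref{eq:m} give
\[
a\sqrt w\lesssim\EE\big|\Theta_-((U,U+w\ell])\big|\le2\,\EE|j(U)|+Caw .
\]
A small constant $w$ yields $\EE|j(U)|\gtrsim a$, uniformly in $R$. Since $\EE j(U)^2\lesssim a^2$, this bound passes to the limit, and $\nu\ne\delta_0$.
\end{proof}

\section{Conclusion}

Relaxing the marginals makes the accuracy of the entropic plan a local matter: it is controlled by the sampling density, however large the domain. The rate is set by the slowly varying translations of the potentials. In dimension at least three they are harmless for every finite entropy function. In dimensions one and two, a power penalty without curvature lets them degrade the rate, for every estimator.

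Our bounds are in expectation, for independent Poisson samples and fixed regularization. We have not treated the crossover to small domains when $p<2$, or the limit laws outside the case $d=p=1$.

\begin{thebibliography}{99}
\bibitem{AKT} M.~Ajtai, J.~Koml\'os, and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica}, 4, 1984.
\bibitem{AST} L.~Ambrosio, F.~Stra, and D.~Trevisan. A PDE approach to a 2-dimensional matching problem. \emph{Probab. Theory Related Fields}, 173, 2019.
\bibitem{APP} F.~Andrade, G.~Peyr\'e, and C.~Poon. Sample complexity of unbalanced entropic OT. arXiv:2606.24987, 2026.
\bibitem{CLPS} S.~Caracciolo, C.~Lucibello, G.~Parisi, and G.~Sicuro. Scaling hypothesis for the Euclidean bipartite matching problem. \emph{Phys. Rev. E}, 90, 2014.
\bibitem{CPSV} L.~Chizat, G.~Peyr\'e, B.~Schmitzer, and F.-X.~Vialard. Scaling algorithms for unbalanced optimal transport problems. \emph{Math. Comp.}, 87, 2018.
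\bibitem{DHP} P.~Dario, M.~Harel, and R.~Peled. Random-field random surfaces. arXiv:2101.02199, 2021.
\bibitem{dBM} E.~del Barrio and C.~Matr\'an. The empirical cost of optimal incomplete transportation. \emph{Ann. Probab.}, 41, 2013.
\bibitem{GLN} A.~Gonz\'alez-Sanz, J.-M.~Loubes, and J.~Niles-Weed. Weak limits of entropy regularized optimal transport; potentials, plans and divergences. arXiv:2207.07427, 2022.
\bibitem{HPPS} A.~E.~Holroyd, R.~Pemantle, Y.~Peres, and O.~Schramm. Poisson matching. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 45, 2009.
\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{LOW} P.~K.~Leung, R.~Okada, and S.~L.-H.~Wong. Minimax estimation in entropic optimal transport. arXiv:2612.36049, 2026.
\bibitem{MvdG} E.~Mammen and S.~van de Geer. Locally adaptive regression splines. \emph{Ann. Statist.}, 25, 1997.
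\bibitem{PII} D.~Ponnoprat, N.~Isobe, and M.~Imaizumi. Minimax optimal estimation of transport-growth pairs in unbalanced optimal transport. arXiv:2605.08705, 2026.
\bibitem{RS} P.~Rigollet and A.~J.~Stromme. On the sample complexity of entropic optimal transport. \emph{Ann. Statist.}, 53, 2025.
\bibitem{ROF} L.~Rudin, S.~Osher, and E.~Fatemi. Nonlinear total variation based noise removal algorithms. \emph{Physica D}, 60, 1992.
\bibitem{SFVTP} T.~S\'ejourn\'e, J.~Feydy, F.-X.~Vialard, A.~Trouv\'e, and G.~Peyr\'e. Sinkhorn divergences for unbalanced optimal transport. arXiv:1910.12958, 2019.
\bibitem{SVP} T.~S\'ejourn\'e, F.-X.~Vialard, and G.~Peyr\'e. Faster unbalanced optimal transport: translation invariant Sinkhorn and 1-D Frank--Wolfe. In \emph{AISTATS}, 2022.
\bibitem{Str} A.~J.~Stromme. Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398, 2023.
\end{thebibliography}

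\appendix
\section{Poisson moment bounds}

\begin{lemma}\label{lem:poisson}
Let $\zeta=\mu^n-\mu$, and let $h$ and $\Phi$ be bounded and measurable.
\begin{enumerate}
\item[(i)] $\EE(\int h\,d\zeta)^2=n^{-1}\int h^2d\mu$ and $\EE(\int h\,d\zeta)^4=3n^{-2}(\int h^2d\mu)^2+n^{-3}\int h^4d\mu$.
\item[(ii)] For measurable $T\ge0$, $\ \EE\int T(x,\mu^n)\,d\mu^n(x)=\int\EE\,T(x,\mu^n+\delta_x/n)\,d\mu(x)$.
\item[(iii)] $\EE\big|\iint\Phi\,d\zeta\,d\zeta\big|\le\sqrt2\,n^{-1}\|\Phi\|_{L^2(\mu\otimes\mu)}+n^{-1}\int|\Phi(y,y)|\,d\mu(y)$.
\item[(iv)] The variable $\iint\Phi\,d\alpha^nd\beta^n$ has mean $\iint\Phi\,d\alpha\,d\beta$ and variance
\[
\frac1n\Big\|\int\Phi\,d\beta\Big\|_{L^2(\alpha)}^2+\frac1n\Big\|\int\Phi\,d\alpha\Big\|_{L^2(\beta)}^2+\frac1{n^2}\|\Phi\|^2_{L^2(\alpha\otimes\beta)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $r\ge2$, the $r$-th cumulant of $\int h\,d\zeta$ is $n^{1-r}\int h^rd\mu$. This gives (i). Statement (ii) is the Mecke equation \cite[Ch.~4]{LP}.

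In (iii), the terms that pair a sample point with itself sum to $n^{-1}\int\Phi(y,y)\,d\mu^n(y)$. The remainder is $n^{-2}$ times a double Wiener--It\^o integral, whose second moment is at most $2n^2\|\Phi\|^2_{L^2(\mu\otimes\mu)}$ \cite[Ch.~12]{LP}.

For (iv), expand $\alpha^n\otimes\beta^n$ around $\alpha\otimes\beta$. The three random terms are centered and orthogonal by independence, and (i) gives their variances.
\end{proof}

\end{document}
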